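# The independence threshold in the Central Limit Theorem for non-overlapping return times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut a sequence of equidistributed letters from an alphabet of size $q$ into blocks of length $\ell$, and sum the logarithms of the return times of the first $k$ blocks, where $k\to\infty$ and $k=o(q^\ell)$. Johnson gave a Central Limit Theorem for such sums when the letters are independent. We find how far independence can be weakened, for processes which may depend on $\ell$ and need not be stationary. The threshold for $d$-wise independent letters is
$$d=(1-1/q+o(1))\,\ell\log_\varphi k,$$
where $\varphi$ is the golden ratio. Above it the theorem always holds. Below it we construct processes for which the limit, on a larger scale, is a two-point law. For $r$-wise independent blocks the threshold is $r=\log_\varphi k+O(\log\log k)$.

## 1 Introduction and main theorem

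### 1.1 Statement of problem

Let $Z_1,Z_2,\ldots$ be random letters from a fixed alphabet $\mathcal A$ of size $q\ge2$. Group them into blocks $X_i=(Z_{(i-1)\ell+1},\ldots,Z_{i\ell})$, each of which has $N=q^\ell$ possible values. The non-overlapping return time of block $i$ is
$$S_i=\min\{t\ge1:X_{i+t}=X_i\}.$$
With $k=k(\ell)$, and $\gamma$ denoting Euler's constant, put
$$W_\ell=\frac1{\sqrt k}\sum_{i=1}^k(\log S_i-\log N+\gamma).$$
For independent equidistributed letters, Proposition 3.5 of Johnson [12] states that
$$W_\ell\stackrel d\longrightarrow \mathcal N(0,\pi^2/6)\tag{1}$$
as $\ell\to\infty$, provided that $k\to\infty$ and $k\ell/N\to0$.

A single return time involves about $N$ blocks, so it is not clear that a hypothesis on small sets of letters can replace independence. We show that it can, and determine how large the sets must be.

**Definition 1.1.** Random variables with values in a finite set are *$d$-wise uniform* if every collection of at most $d$ of them is independent and equidistributed.

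Throughout, $\varphi=(1+\sqrt5)/2$ and $\theta=1-1/q$. There is one process $(Z_i)$ for each $\ell$.

**Theorem 1.2.** *Fix $0<\varepsilon<\theta$. Suppose that $k\to\infty$ and $k/N\to0$ as $\ell\to\infty$.*

*(i) If the letters are $(\theta+\varepsilon)\ell\log_\varphi k$-wise uniform, then (1) holds.*

*(ii) There are processes whose letters are $(\theta-\varepsilon)\ell\log_\varphi k$-wise uniform, and constants $b_\ell\to\infty$, such that $W_\ell/b_\ell$ converges in distribution to the uniform law on $\{-1,1\}$.*

When independence is counted in blocks, we can locate the threshold more precisely.

**Theorem 1.3.** *Suppose that $k\to\infty$ and $k/N\to0$ as $\ell\to\infty$.*

*(i) If the blocks are $(\log_\varphi k+30\log\log k)$-wise uniform, then (1) holds.*

*(ii) There are processes whose blocks are $(\log_\varphi k-30\log\log k)$-wise uniform and which satisfy the conclusion of Theorem 1.2(ii).*

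**Remark 1.4.**

1. By the convergence of types theorem, no centring and scaling gives these examples a non-degenerate normal limit.
2. The examples must depend on $\ell$, since a single process that is $d$-wise uniform for every $d$ is independent. We do not assume stationarity in (i) or claim it in (ii).
3. The condition $k/N\to0$ is used only to identify the variance. If $k=O(N)$, both parts (ii) hold as stated. Both parts (i) then hold with limit $\mathcal N(0,v)$, provided that the variance of $W_\ell$ for independent letters tends to $v$.

Sections 1.2 and 1.3 discuss earlier work and applications. Section 2 proves both parts (i), without assuming (1) for independent letters. Section 3 builds the example for blocks, and Section 4 converts it into an example for letters.

### 1.2 Other similar results

1. **Return times.** The statistic comes from Maurer's test [13], and Coron and Naccache [7] computed its variance. Hikima, Iwasaki and Umeno [10] proved asymptotic normality for fixed $\ell$, whereas Johnson [12] lets $\ell$ grow. Both limit theorems assume independent letters.

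2. **Intersections of events.** Even, Goldreich, Luby, Nisan and Veličković [9] showed that $r$-wise independence determines the probability of an intersection to within $2^{-\Omega(r)}$. The largest possible value of that probability is studied in [3], [4] and [16]. Our Lemma 2.1 follows [3] and [16] in treating this as a moment problem, and we use polynomial majorants and minorants as in Bazzi [2].

3. **Min-wise hashing.** Indyk [11] and Pătraşcu and Thorup [15] showed that the independence needed for min-wise hashing with error $\eta$ has order $\log(1/\eta)$. See [6] for a recent extension. These results concern one probability, and leave a constant factor undetermined.

4. **Partial sums.** Bradley and Pruss [5] constructed, for each fixed $r$, a stationary $r$-wise independent sequence whose partial sums violate the Central Limit Theorem.

We know of no earlier limit theorem or counterexample for $W_\ell$ under limited independence.

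The golden ratio enters through Lemmas 2.1 and 3.1, which estimate the probability of avoiding a given block. These estimates alone do not give the thresholds. A bias of $\varphi^{-r}$ in each summand matters only when $r$ is below about $\frac12\log_\varphi k$, which is half the threshold in Theorem 1.3. We gain the other half by biasing many return times with one hidden sign. Moreover, $r$-wise uniformity of blocks guarantees only $r$-wise uniformity of letters. Section 4 raises this to nearly $\theta\ell r$, with almost no change in the joint law of the return times.

### 1.3 Applications

1. **(Cryptography)** Johnson proposes (1) as a test of whether bits are independent and equidistributed. Take a uniformly random polynomial of degree less than $\lceil3\log k\rceil$ over the field with $2^{2\ell}$ elements. List its values, keep $\ell$ bits of each, and continue with independent bits. By (8) below, the test reads none of the continuation, with probability tending to one. Theorem 1.3 shows that this generator, with a seed of $O(\ell\log k)$ bits, gives the same limit law as a perfect source.

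2. **(Testing generators)** Suppose that $q=2$ and $\log_2k\sim\ell$, with $k=o(2^\ell)$. The threshold is then asymptotic to $c\ell^2$, where $c=\log2/(2\log\varphi)=0.720\ldots$. Against every $(c+\varepsilon)\ell^2$-wise uniform source, the limiting power of the test equals its size. Against some $(c-\varepsilon)\ell^2$-wise uniform sources, the power of the two-sided test tends to one.

## 2 Proof of the Central Limit Theorem

We write $p=1/N$, and use $\mathbb P_0$ and $\mathbb E_0$ for independent equidistributed letters. Norms $\|\cdot\|_j$ and densities are taken with respect to $\mathbb P_0$. Constants may depend on $q$, on $\varepsilon$ and on $\sup k/N$.

Identify $\mathcal A$ with $\mathbb Z_q$. The characters of $(\mathcal A^\ell)^n$ are indexed by $\alpha=(\alpha_1,\ldots,\alpha_n)$ with $\alpha_i\in\mathbb Z_q^\ell$. The *weight* $|\alpha|$ is the number of non-zero letters of $\alpha$. A function has *degree* at most $d$ if it is spanned by characters of weight at most $d$. The letters are $d$-wise uniform if and only if $\mathbb Ef=\mathbb E_0f$ for all such $f$.

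### 2.1 Avoiding given blocks

Let $\mathrm{Po}_\lambda(x)=e^{-\lambda}\lambda^x/x!$.

**Lemma 2.1.** *For all large $r$ and all $\lambda>0$ there are polynomials $Q^-,Q^+$ such that $Q^-(x)\le\mathbb I(x=0)\le Q^+(x)$ for integers $x\ge0$, and*
$$\sum_{x\ge1}\mathrm{Po}_\lambda(x)|Q^\pm(x)|\le Cr\varphi^{-r},$$
*with $C$ absolute. Each is a convex combination of products of at most $r$ factors $1-x/u$, with $u\ge1$.*

**Proof.** Write $(x)_i=x(x+1)\cdots(x+i-1)$. The Charlier polynomial
$$c_m(x)=\sum_{i=0}^m\binom mi(-x)_i\lambda^{-i}$$
satisfies the classical identity $\sum_x\mathrm{Po}_\lambda(x)c_m(x)^2=m!\lambda^{-m}$. For positive integers $a,b$, put $m=2a+b$ and
$$Q(x)=\left(\frac{c_m(x-b)}{c_m(-b)}\right)^2\prod_{u=1}^{b-1}\Big(1-\frac xu\Big).$$
The ratio is a convex combination of the products $\prod_{u=b}^{b+i-1}(1-x/u)$ with $0\le i\le m$. Thus $Q$ has the required form if $4a+3b\le r$.

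We have $Q(0)=1$. Also $Q$ vanishes at $1,\ldots,b-1$, and $(-1)^{b-1}Q(x)\ge0$ for $x\ge b$. So odd $b$ gives a majorant and even $b$ a minorant.

For $x\ge b$ the last product has modulus $\binom{x-1}{b-1}\le\binom xb$, and $\mathrm{Po}_\lambda(x)\binom xb=\mathrm{Po}_\lambda(x-b)\lambda^b/b!$. Keeping only the term $i=a$ gives
$$c_m(-b)\ge\frac b{a+b}\,\frac{m!}{a!\,b!}\,\lambda^{-a}.$$
Therefore
$$\sum_{x\ge1}\mathrm{Po}_\lambda(x)|Q(x)|\le\frac{m!\,\lambda^{-2a}}{b!\,c_m(-b)^2}\le\Big(1+\frac ab\Big)^2\frac{a!\,a!\,b!}{m!}.$$

The number $t=1/\varphi$ satisfies $2t^2+t^3=1$. Put $y=r/(4t^2+3t^3)$ and $a=\lfloor yt^2\rfloor$. Choose $b\in\{\lfloor yt^3\rfloor-1,\lfloor yt^3\rfloor\}$ of the desired parity. Then $(a,a,b)$ is within $O(1)$ of the mean of the multinomial law with $m$ trials and probabilities $(t^2,t^2,t^3)$. Stirling's formula gives
$$\frac{m!}{a!\,a!\,b!}\,t^{4a+3b}\ge \frac cm.$$
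Since $r-O(1)\le4a+3b\le r$, the lemma follows. ∎

The indicator of a block has degree $\ell$, but nearly all of its Fourier mass lies at weights close to $\theta\ell$. The next proof uses this to save a factor $\theta$.

**Proposition 2.2.** *Fix $\varepsilon>0$, and let $r\to\infty$ with $r=O(\ell)$. Suppose that the blocks are $r$-wise uniform, or that the letters are $(\theta+\varepsilon)\ell r$-wise uniform. Then, uniformly over such processes, over $n\le2rN$ and over sets $A_i\subset\mathcal A^\ell$ of size at most two,*
$$\mathbb P(X_i\notin A_i\text{ for all }i\le n)=\prod_{i\le n}(1-p|A_i|)+O(r\varphi^{-r}).$$

**Proof.** We may assume that some $A_i$ is non-empty. Let $Y=\sum_i\mathbb I(X_i\in A_i)$, $p_i=p|A_i|$ and $\lambda=\sum p_i/(1-p_i)$. Since $\sum p_i^2\to0$, for large $\ell$ we have
$$\mathbb P_0(Y=x)\le\frac{\lambda^x}{x!}\prod_i(1-p_i)\le2\,\mathrm{Po}_\lambda(x).$$
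Lemma 2.1 now gives
$$\mathbb E_0Q^\pm(Y)=\mathbb P_0(Y=0)+O(r\varphi^{-r}).\tag2$$
For $r$-wise uniform blocks we have $\mathbb EQ^\pm(Y)=\mathbb E_0Q^\pm(Y)$, which finishes that case.

For letters, put $\delta=\varepsilon/3$. Let $\tau$ be the proportion of elements of $\mathbb Z_q^\ell$ with weight above $(\theta+\delta)\ell$. Hoeffding's inequality gives $\tau\le e^{-2\delta^2\ell}$. Let $h_i$ be the part of the Fourier expansion of the indicator of $A_i$ with these weights. All Fourier coefficients have modulus at most $2p$. Hence $h_i$ is real and centred, with $|h_i|\le2\tau$ and $\|h_i\|_2^2\le4p\tau$.

Write $H=\sum h_i(X_i)$ and $L=Y-H$. These have degrees at most $\ell$ and $(\theta+\delta)\ell$ respectively. Under $\mathbb P_0$, Bernstein's inequality gives
$$\|H\|_j\le Cj\sqrt{r\tau},\qquad\|L\|_j\le Cjr\qquad(j\ge1).\tag3$$

Choose even integers $m=\delta r+O(1)$ and $r'\in\{r,r+1\}$. Expand $Q^\pm(L+H)$ in monomials $L^aH^b$. The moduli of the coefficients sum to at most $3^r$. Let $R^\pm$ consist of the terms with $b<m$, and put
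$$E=3^{r+1}H^m(1+L^{r'}).$$
If $|H|\le1$, then $|Q^\pm(Y)-R^\pm|\le E$. If $|H|>1$, then $1+|R^\pm|\le E$. In either case
$$R^--E\le\mathbb I(Y=0)\le R^++E.$$
Both bounds have degree at most $m\ell+(r+1)(\theta+\delta)\ell$, which is eventually below $(\theta+\varepsilon)\ell r$. Their expectations may therefore be computed under $\mathbb P_0$.

Finally, $|Q^\pm(Y)-R^\pm|\le E(1+|H|)^r$ everywhere. By Hölder's inequality and (3),
$$\mathbb E_0\big[E(1+|H|)^r\big]\le r^{O(r)}\tau^{m/2}\le e^{-c\ell r},$$
because $\log r=o(\ell)$. Together with (2), this proves the result. ∎

### 2.2 Approximation by counts of matches

This subsection concerns $\mathbb P_0$ only. Put $u(t)=\log(pt)+\gamma$.

The geometric variable $S_1$ satisfies $\mathbb P_0(pS_1\le x)\le x$ and $\mathbb P_0(pS_1\ge1/x)\le x$. Hence every moment of $u(S_1)$ is bounded uniformly in $\ell$. We can write $S_1=\lceil\zeta/\kappa\rceil$, with $\zeta$ standard exponential and $\kappa=-\log(1-p)$. Then $0\le\log S_1-\log(\zeta/\kappa)\le\log(1+\kappa/\zeta)$. Since $\log\zeta$ has mean $-\gamma$ and variance $\pi^2/6$,
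$$\mathbb E_0u(S_1)=O(\ell/N),\qquad\mathrm{Var}_0\,u(S_1)\to\pi^2/6.\tag4$$

**Lemma 2.3.** *For every $f$ and $k$,*
$$\mathrm{Var}_0\sum_{i\le k}f(S_i)\le6k\,\mathbb E_0\big[(2+pS_1)f(S_1)^2\big].$$

**Proof.** Replace $X_j$ by an independent copy $X_j'$. This changes $S_i$ only if $i=j$, or $i+S_i=j$, or $i<j<i+S_i$ and $X_j'=X_i$. There is at most one $i$ of each kind.

By Cauchy–Schwarz and the symmetry between the two sequences, the mean square change in the sum is at most $12\,\mathbb E_0\sum f(S_i)^2$, summed over the affected $i\le k$. Given the original sequence, the expected number of $j$ affecting $i$ is at most $2+pS_i$. The Efron–Stein inequality bounds the variance by half the sum over $j$ of the mean square changes. ∎

For a finite set $B$ of positions, let $I_B$ indicate that the blocks in those positions are all equal. Let $u_T(t)=u(t)\mathbb I(1/T\le pt\le T)$. By inclusion–exclusion,
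$$u_T(S_i)=\sum_{B:\ \min B=i,\ |B|\ge2}(-1)^{|B|}u_T(\max B-i)\,I_B.\tag5$$
Let $P_i$ be the part of this sum with $|B|\le D$, and put
$$P=k^{-1/2}\sum_{i\le k}(P_i-\mathbb E_0P_i).$$

**Lemma 2.4.** *Let $k\to\infty$ with $k=O(N)$. For each $\eta>0$ there are fixed $T,D$ such that $\limsup\|W_\ell-P\|_2\le\eta$. Under $\mathbb P_0$, every cumulant of $P$ of order at least three tends to zero. If $k=o(N)$, then $\mathrm{Var}_0W_\ell\to\pi^2/6$.*

**Proof.** Apply Lemma 2.3 to $u-u_T$. For large $T$ the resulting variance is at most $k\eta^2/4$, for all $k$ and $\ell$.

Next consider the terms of (5) with $|B|=j+1$, summed over $i\le k$. There are at most $k(TN)^j/j!$ of them. Disjoint sets give independent indicators. For intersecting sets,
$$0\le\mathrm{Cov}_0(I_B,I_{B'})\le p^{\,j+|B'\setminus B|}.$$
Given $B$, there are at most $2^{j+1}$ choices for $B'\cap B$, and $B'\setminus B$ lies in a fixed set of at most $3TN$ positions. The variance of this part of the sum is thus at most
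$$k\,(\sup|u_T|)^2\,2^{j+1}e^{3T}T^j/j!.$$
The square roots of these bounds are summable in $j$. For large $D$, therefore,
$$\mathrm{Var}_0\sum_{i\le k}(u(S_i)-P_i)\le\eta^2k\qquad\text{for all }k,\ell.\tag6$$
With (4), this proves the first claim.

The joint cumulant of $I_{B_1},\ldots,I_{B_m}$ vanishes unless the sets form a connected hypergraph. Suppose that they do, and that their union has size $v$. The expected product over any subfamily is $p$ raised to the rank of the corresponding system of equalities. Rank is subadditive, so the joint cumulant is $O(p^{v-1})$. There are $O(kN^{v-1})$ such tuples, with constants depending on $m,T,D$. Hence the $m$th cumulant of $P$ is $O(k^{1-m/2})$.

When $m=2$ and $\min B_1\ne\min B_2$, two points of the union lie in $\{1,\ldots,k\}$. There are only $O(k^2N^{v-2})$ such pairs. It follows that $\mathrm{Var}_0P=\mathrm{Var}_0P_1+O(k/N)$. Now use (4), and (6) both for $k$ terms and for one term. Letting $\eta\to0$ gives the last claim. ∎

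### 2.3 Completing the proofs of Theorems 1.2(i) and 1.3(i)

Fix $\eta$, and take $T$ and $D\ge2$ from Lemma 2.4. Put $r=\lceil\log_\varphi k+7\log\log k\rceil$. Since $7\log\varphi>3$,
$$kr^3(\log r)^2\varphi^{-r}\to0.\tag7$$

Condition on at most $2D$ blocks. For large $\ell$, the remaining blocks are $r$-wise uniform in the setting of Theorem 1.3(i). In the setting of Theorem 1.2(i), their letters are $(\theta+\varepsilon/2)\ell r$-wise uniform. So Proposition 2.2 applies to them. In particular, conditioning on $X_i$ and summing over $i$ gives
$$\mathbb P\Big(\max_{i\le k}S_i>rN\Big)\le k\big(e^{-r}+O(r\varphi^{-r})\big)\to0.\tag8$$

Let $W'=k^{-1/2}\sum_{i\le k}u(S_i)\mathbb I(S_i\le rN)$. By (8), $\mathbb P(W'\ne W_\ell)\to0$. Under $\mathbb P_0$ we also have $\|W'-W_\ell\|_2=O(\sqrt k\,re^{-r/2})\to0$.

We now compare the second moments of $W'-P$ under the two laws. Write
$$\sqrt k\,(W'-P)=\sum_Gc_G\,\mathbb I(G).$$
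Each event $G$ in this finite sum has one of three forms, and we attach a set $B(G)$ to it:

- $G=\{S_i=t\}$ with $t\le rN$, and $B(G)=\{i,i+t\}$;
- $G=\{I_B=1\}$, and $B(G)=B$;
- $G$ is the whole space, and $B(G)=\emptyset$, with $I_\emptyset=1$.

Condition on the blocks in $B(G)\cup B(G')$. The event $G\cap G'$ is impossible unless $I_{B(G)}I_{B(G')}=1$. When it is possible, it says that at most $2rN$ further blocks each avoid at most two known values. Hence
$$|\mathbb P(G\cap G')-\mathbb P_0(G\cap G')|\le Cr\varphi^{-r}\,\mathbb E_0I_{B(G)}I_{B(G')}.$$
Summing gives
$$\big|\mathbb E(W'-P)^2-\mathbb E_0(W'-P)^2\big|\le\frac{Cr\varphi^{-r}}k\Big\|\sum_G|c_G|I_{B(G)}\Big\|_2^2.\tag9$$

For fixed $i$, the indicators $I_{\{i,i+t\}}$ are independent under $\mathbb P_0$. Their sum with weights $|u(t)|$, over $t\le rN$, has norm $O(r\log r)$. The terms from $P_i$ and its mean are bounded by a constant times $(1+Y)^D$, where $Y$ is binomial with mean at most $T$. They have norm $O(1)$.

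The norm in (9) is therefore $O(kr\log r)$, and (9) tends to zero by (7). We conclude that
$$\limsup\mathbb E(W'-P)^2\le\eta^2.\tag{10}$$

For fixed $m$, the power $P^m$ is a sum of functions of at most $mD$ blocks. Thus $\mathbb EP^m=\mathbb E_0P^m$ for large $\ell$. Let $v=\lim\mathrm{Var}_0W_\ell$. Every subsequence has a further subsequence on which $\mathrm{Var}_0P\to v'$, with $|\sqrt{v'}-\sqrt v|\le\eta$. Along it, Lemma 2.4 and the method of moments give $P\stackrel d\to\mathcal N(0,v')$ under $\mathbb P$. By (8) and (10), for each real $t$,
$$\limsup\big|\mathbb Ee^{itW_\ell}-e^{-vt^2/2}\big|\le2|t|\eta.$$
Since $\eta$ was arbitrary, the proof is complete. ∎

## 3 A counterexample for blocks

### 3.1 A perturbation with a definite sign

We need a perturbation of independent bits which is invisible on small sets, and which moves all avoidance probabilities in the same direction.

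**Lemma 3.1.** *Let $s$ be a sufficiently large even integer. Let $M,m$ be integers with $M\ge s^2$ and $|m/M-s/\sqrt5|\le1$. Let $\xi_1,\ldots,\xi_m$ be independent Bernoulli variables with mean $1/M$. There is a function $g$ of their sum, with $|g|\le1$, such that:*

*(a) $\mathbb E[g\Psi]=0$ whenever $\Psi$ depends on fewer than $s$ of the $\xi_i$;*

*(b) $\mathbb E\big[g\prod_{i\in I}(1+z\xi_i)\big]\ge0$ for every set $I$ and every $z\ge-1$;*

*(c) $\mathbb E\big[g\prod_{i\le m}(1-\xi_i)\big]\ge c_0s^{-1/2}\varphi^{-s}$, where $c_0>0$ is absolute.*

**Proof.** Put $c=1/(M-1)$, so that the sum has law $\beta(x)=\binom mxc^x(1+c)^{-m}$. Define
$$B(w)=\frac{1+cw}{1+c/w},\qquad h(x)=\frac1{2\pi i}\oint_{|w|=1}(-w)^xB(w)^{m-x}\frac{dw}{w^{s+1}}.$$
Then $h$ is real, and $|h|\le1$ because $|B|=1$ on the unit circle. The binomial theorem gives
$$F(z):=\sum_x\beta(x)h(x)z^x=\frac{(1+c)^{-m}}{2\pi i}\oint\left(\frac{1-c^2}{1+c/w}+c(1-z)w\right)^m\frac{dw}{w^{s+1}}.$$
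The coefficient of $(1-z)^j$ has an integrand which is analytic for $|w|\ge1$ and is $O(|w|^{j-s-1})$ at infinity. This coefficient vanishes for $j<s$. Hence the signed measure $\beta h$ annihilates all polynomials of degree less than $s$.

To evaluate $F(0)$, move the contour to $w=\varphi e^{it}$. There
$$\Big(\frac{B(w)}{1+c}\Big)^m=\exp\big(mc(w-w^{-1}-1)+O(mc^2)\big),$$
and $w-w^{-1}=\cos t+i\sqrt5\sin t$. Since $mc=s/\sqrt5+O(1)$ and $mc^2=O(1/s)$,
$$\varphi^sF(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(\frac s{\sqrt5}(\cos t-1)+is(\sin t-t)+O(|t|+1/s)\Big)dt.$$
Substitute $t=y/\sqrt s$. By dominated convergence, uniformly in $M$ and $m$,
$$\sqrt s\,\varphi^sF(0)\to\frac1{2\pi}\int_{-\infty}^\infty e^{-y^2/(2\sqrt5)}dy>0.\tag{11}$$

It remains to arrange (b). We use the following fact from Rockafellar [17]. Every vector in a subspace of $\mathbb R^{m+1}$ is a sum of vectors of minimal support in that subspace, each agreeing with it in sign wherever non-zero.

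Apply this to $\beta h$, in the space of signed measures on $\{0,\ldots,m\}$ which annihilate polynomials of degree less than $s$. Let $\nu$ be the sum of those components whose support contains $0$. Then $\nu$ lies in the same space, $|\nu|\le\beta$, and $\nu(0)=F(0)$.

The vectors of minimal support are multiples of divided differences on $s+1$ nodes. As $s$ is even, such a divided difference gives positive weight to its smallest node. Since $F(0)>0$, the components of $\nu$ are positive multiples.

If an integer $y$ between the extreme nodes is not a node, then the divided difference is a convex combination of the two in which $y$ replaces an extreme node. Repeating this reduces to consecutive nodes. Writing $\Delta$ for the forward difference, we deduce that
$$\sum_x\nu(x)\psi(x)\ge0\quad\text{whenever }\Delta^s\psi\ge0\text{ on }\{0,\ldots,m-s\}.\tag{12}$$

Take $g=\nu/\beta$. Given that the sum is $x$, a product of $j$ distinct $\xi_i$ has mean $\binom xj/\binom mj$. This proves (a), and (11) proves (c).

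Similarly, a product of $j$ distinct factors $1-\xi_i$ has conditional mean $\binom{m-x}j/\binom mj$. Both conditional means satisfy the condition in (12), because $s$ is even. The product in (b) is a non-negative combination of products of the first kind if $z\ge0$, and of the second kind if $-1\le z<0$. This proves (b). ∎

### 3.2 The construction

Let $s$ be the largest even integer with $s^{14}\varphi^{2s}\le k$. Since $14/\log\varphi<30$ and $\varphi^2<e$, for large $\ell$ we have
$$2s-1\ge\log_\varphi k-30\log\log k,\qquad ke^{-s}\to0.\tag{13}$$
For the finitely many $\ell$ too small for what follows, use independent letters.

Let $M$ be the least power of $q$ with $M\ge s^2$, and put $K=N/M$. Identify $\mathcal A^\ell$ with $\{1,\ldots,K\}\times\{1,\ldots,M\}$. Write $X_i=(J_i,V_i)$, and call $J_i$ the *label* of position $i$.

Put $n=\lceil Ns/\sqrt5\rceil$, and call positions $k+1,\ldots,k+n$ the *window*. Suppose that $m_a$ positions in the window have label $a$. If $|m_a/M-s/\sqrt5|\le1$, let $g_a$ be the function of Lemma 3.1, applied to the bits $\xi_i=\mathbb I(V_i=1)$ at those positions. Otherwise let $g_a=0$. For each $a$, Chebyshev's inequality shows that the second case has probability $O(1/s)$.

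For $\sigma=\pm1$, let $\mathbb P_\sigma$ have density $\prod_a(1+\sigma g_a)$. Under this law the labels are still independent and equidistributed. Given the labels, the families $(V_i:J_i=a)$ are independent, with densities $1+\sigma g_a$.

Our example is $\mathbb P=(\mathbb P_1+\mathbb P_{-1})/2$. Its density is
$$\rho=\sum_{A\subset\{1,\ldots,K\},\ |A|\text{ even}}g_A,\qquad g_A=\prod_{a\in A}g_a.\tag{14}$$
This is a symmetric function of the $n$ blocks in the window.

**Lemma 3.2.** *Under $\mathbb P_0$, the function $g_A$ is orthogonal to every function of fewer than $s|A|$ blocks. In particular, the blocks are $(2s-1)$-wise uniform under $\mathbb P$.*

**Proof.** Condition on the labels. Among fewer than $s|A|$ positions, some label $a\in A$ appears fewer than $s$ times. Integrate over the $V_i$ with that label, and use Lemma 3.1(a). Every non-empty $A$ in (14) has at least two elements, which gives the second claim. ∎

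### 3.3 Mean and variance

Put $Y_i=u(\min(S_i,sN))$ and $W^*=k^{-1/2}\sum_{i\le k}Y_i$. Given the labels, $S_i$ depends only on the family with label $J_i$, whose density is at most two. So the law of $S_i$ under $\mathbb P_\sigma$ is at most twice its law under $\mathbb P_0$. Consequently
$$\mathbb E_\sigma Y_i^4=O(1),\qquad\mathbb P_\sigma(W^*\ne W_\ell)\le2ke^{-s}\to0.\tag{15}$$

**Lemma 3.3.** *We have $\mathbb E_\sigma W^*=\sigma b_\ell+o(1)$, where $b_\ell\ge cs^{7/2}$ for some constant $c>0$.*

**Proof.** For $i\le k$,
$$\mathbb P_\sigma(S_i>t)=\mathbb P_0(S_i>t)+\sigma e_i(t),\qquad e_i(t)=\mathbb E_0[g_{J_i}\mathbb I(S_i>t)].$$
Condition on all labels and on all blocks outside the window. Let $I$ be the set of window positions up to $i+t$ which have label $J_i$. Given the bits $\xi_j$, the probability that these positions avoid $X_i$ is
$$\prod_{j\in I}(1-\xi_j)\quad\text{if }V_i=1,\qquad\prod_{j\in I}\frac{M-2+\xi_j}{M-1}\quad\text{if }V_i\ne1.$$
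By Lemma 3.1(b), both cases contribute non-negatively to $e_i(t)$.

If $k+n\le t<k+n+N$, the positions $i+1,\ldots,i+t$ include the whole window. Keeping only the case $V_i=1$, Lemma 3.1(c) gives
$$e_i(t)\ge\frac{1-O(1/s)}M(1-p)^{k+N}c_0s^{-1/2}\varphi^{-s}\ge cs^{-5/2}\varphi^{-s}.$$
For large $\ell$ these values of $t$ are below $sN$, and $\log(1+1/t)$ sums over them to at least $c/s$. Hence $\mathbb E_\sigma W^*=\mathbb E_0W^*+\sigma b_\ell$, where
$$b_\ell=\frac1{\sqrt k}\sum_{i\le k}\sum_{1\le t<sN}e_i(t)\log\Big(1+\frac1t\Big)\ge c\sqrt k\,s^{-7/2}\varphi^{-s}\ge cs^{7/2}.$$
Finally, $\mathbb E_0W^*=O(\sqrt k(\ell/N+e^{-s}))\to0$ by (4) and (13). ∎

**Lemma 3.4.** *We have $\mathrm{Var}_\sigma W^*=O(s^6)$.*

**Proof.** Only the first $n'=k+sN$ blocks matter. Let $J$ be their vector of labels, and let $L_a$ be the number of them with label $a$. Put
$$U_a=\sum_{i\le k:\,J_i=a}Y_i,\qquad w_a=\mathbb E_\sigma[U_a\mid J].$$
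Given $J$, the $U_a$ are independent. Their sum therefore has expected conditional variance at most $\sum_a\mathbb E_\sigma U_a^2$.

The function $w_a$ depends only on the set of positions with label $a$. Resampling one label changes at most two of the $w_a$, namely those for its old and new values. The Efron–Stein inequality, Cauchy–Schwarz and symmetry give
$$\mathrm{Var}_\sigma\sum_aw_a\le4\sum_a\mathbb E_\sigma\big[(L_a+n'/K)w_a^2\big].$$
Now $w_a^2\le\mathbb E_\sigma[U_a^2\mid J]$ and $U_a^2\le L_a\sum_{i\le k:\,J_i=a}Y_i^2$. Thus
$$\mathrm{Var}_\sigma W^*\le\frac1k\sum_{i\le k}\mathbb E_\sigma\big[Y_i^2L_{J_i}(1+4L_{J_i}+4n'/K)\big].$$
Here $L_{J_i}-1$ is binomial with mean at most $n'/K=O(s^3)$. Cauchy–Schwarz and (15) finish the proof. ∎

**Proof of Theorem 1.3(ii).** Lemmas 3.3 and 3.4, together with (15), show that $W_\ell/b_\ell\to\sigma$ in $\mathbb P_\sigma$-probability. This gives the two-point limit under $\mathbb P$. The required uniformity follows from Lemma 3.2 and (13). ∎

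## 4 From blocks to letters

Return times do not change if the same permutation of $\mathcal A^\ell$ is applied to every block. For a function $f$ of blocks, write $\bar f$ for its average over all $N!$ such permutations. The map $f\mapsto\bar f$ is an orthogonal projection.

We shall show that $\bar\rho$ is close to a density whose letters have the required uniformity. Repairing approximate independence by mixing goes back to Alon, Goldreich and Mansour [1]. O'Donnell and Zhao [14] do so using duality and a comparison of the $L^1$ and $L^2$ norms of polynomials, and we follow that plan. Their comparison loses a factor exponential in the degree, which would cost us the constant $\theta$. Symmetry in the positions lets us avoid this loss.

### 4.1 Two consequences of symmetry

The *level* of $\alpha=(\alpha_1,\ldots,\alpha_n)$ is the number of non-zero $\alpha_i$. Write $f_j$ for the part of $f$ at level $j$. This is the Hoeffding decomposition with respect to blocks, so it commutes with $f\mapsto\bar f$.

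If $f$ is symmetric in the $n$ positions, then
$$f_j=\sum_{i_1,\ldots,i_j\text{ distinct}}\psi(X_{i_1},\ldots,X_{i_j}),\qquad\|f_j\|_2^2=\frac{j!\,n!}{(n-j)!}\|\psi\|_2^2,\tag{16}$$
where $\psi$ is symmetric and has mean zero in each argument.

**Lemma 4.1.** *Let $f$ be a real symmetric function of $n\ge N$ blocks, of degree at most $d$. Then, for $1\le j\le n$,*
$$\|f_j\|_2\le(32d^2j^2)^j\|f\|_1.$$

**Proof.** We first combine noise with Markov's inequality for polynomials, a standard device (see [8]). Keep each block with probability $t$ and resample it otherwise. This is a contraction of $L^1$, which sends $f$ to $\sum_{i\le d}t^if_i$. So the polynomial
$$t\mapsto\sum_{i\le d}t^i\,\mathbb E_0[f_i\,\mathrm{sgn}(f_j)]$$
is bounded in modulus by $\|f\|_1$ on $[0,1]$. By Markov's inequality, each differentiation multiplies its maximum modulus by at most $2d^2$. Hence $\|f_j\|_1\le(2d^2)^j\|f\|_1$.

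Now expand $\mathbb E_0f_j^4$ using (16), and group the terms by the pattern of equalities among the $4j$ indices. There are at most $(4j)^{4j}$ patterns. A pattern contributes only if every index occurs in at least two of the four factors. It then has $v\le2j$ distinct indices.

Sum over the values of these $v$ blocks one at a time, using Cauchy–Schwarz at each step. The modulus of the sum is at most $(\sum_x\psi(x)^2)^2=N^{2j}\|\psi\|_2^4$. The pattern thus contributes at most
$$n^vN^{2j-v}\|\psi\|_2^4\le n^{2j}\|\psi\|_2^4\le\|f_j\|_2^4.$$
The last step uses (16) and the inequality $i(n-i+1)\ge n$ for $1\le i\le n$.

Therefore $\|f_j\|_4\le(4j)^j\|f_j\|_2$. Hölder's inequality, in the form $\|f_j\|_2^3\le\|f_j\|_1\|f_j\|_4^2$, gives $\|f_j\|_2\le(4j)^{2j}\|f_j\|_1$. Combining the two bounds proves the lemma. ∎

**Lemma 4.2.** *Let $1\le j\le\sqrt N$ and $\delta>0$. Let $\Pi$ be the orthogonal projection, on functions of $j$ blocks, onto the characters of level $j$ and weight at most $(\theta-\delta)\ell j$. If $\Pi\psi=\psi$, then*
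$$\|\bar\psi\|_2\le2j^{3j}e^{-\delta^2\ell j/2}\|\psi\|_2.$$

**Proof.** For a partition $\pi$ of $\{1,\ldots,j\}$, let $I_\pi=\prod_{B\in\pi}I_B$. Its Fourier transform is constant on the subgroup
$$\Big\{\alpha:\sum_{i\in B}\alpha_i=0\text{ for all }B\in\pi\Big\},$$
and zero elsewhere. Hence $\|\Pi I_\pi\|_2^2/\|I_\pi\|_2^2$ is the probability that a uniform element $\alpha$ of this subgroup has level $j$ and weight at most $(\theta-\delta)\ell j$.

If $\pi$ has a singleton, this probability is zero. Otherwise choose one index from each part. The chosen $\alpha_i$ are independent and uniform, and the same is true of the unchosen ones. Cauchy–Schwarz between these two families, followed by Hoeffding's lemma, gives
$$\mathbb Ee^{-t(|\alpha|-\theta\ell j)}\le e^{t^2\ell j/4}.$$
Taking $t=2\delta$, we obtain in all cases
$$\|\Pi I_\pi\|_2\le e^{-\delta^2\ell j/2}\|I_\pi\|_2.\tag{17}$$

Let $E_\pi$ indicate that the pattern of equalities among the blocks is exactly $\pi$. These functions are orthogonal, and $\bar\psi=\sum_\pi a_\pi E_\pi$ for some coefficients $a_\pi$. Since $j^2\le N$, we have $\|I_\pi\|_2\le2\|E_\pi\|_2$. Thus $|a_\pi|\,\|I_\pi\|_2\le2\|\bar\psi\|_2$.

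Möbius inversion writes $E_\pi$ as a combination of the $I_{\pi'}$ with $\pi'$ coarser than or equal to $\pi$. The coefficients have modulus at most $j!$, and $\|I_{\pi'}\|_2\le\|I_\pi\|_2$. There are at most $j^j$ partitions, so (17) yields
$$\|\Pi\bar\psi\|_2\le2j^{3j}e^{-\delta^2\ell j/2}\|\bar\psi\|_2.$$
Finally, $\|\bar\psi\|_2^2=\langle\bar\psi,\psi\rangle=\langle\Pi\bar\psi,\psi\rangle$, and Cauchy–Schwarz gives the result. ∎

### 4.2 Completing the proof of Theorem 1.2(ii)

Take $s$, $n$ and $\rho$ from Section 3.2. Put $d=\lfloor(\theta-\varepsilon)\ell\log_\varphi k\rfloor$ and $\delta=\varepsilon/2$. Then $d=O(\ell^2)$. By (13), for large $\ell$ we have $d\le(\theta-\delta)\ell j$ for all $j\ge2s$.

By Lemma 3.2, only sets $A$ with $|A|\le j/s$ contribute to level $j$ in (14). There are at most $(K+1)^{j/s}\le N^{j/s}$ such sets, and $|g_A|\le1$. So
$$\rho_j=0\quad(1\le j<2s),\qquad\|\rho_j\|_2\le N^{j/s}\quad(j\ge2s).$$

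Let $f$ be a real function of the window, of degree at most $d$. We claim that
$$|\mathbb E_0(\bar\rho-1)f|\le\eta_\ell\|f\|_1,\tag{18}$$
where $\eta_\ell\to0$ does not depend on $f$.

Averaging $f$ over permutations of the positions leaves the left side unchanged, and increases neither its degree nor $\|f\|_1$. So we may take $f$ to be symmetric. Lemmas 4.1 and 4.2, together with (16), give
$$|\mathbb E_0(\bar\rho-1)f|\le\sum_{j=2s}^d\|\rho_j\|_2\,\|\bar f_j\|_2\le\|f\|_1\sum_{j=2s}^d\Big(64\,d^7N^{1/s}e^{-\delta^2\ell/2}\Big)^j.$$
Since $s\to\infty$ and $d=O(\ell^2)$, we have $d^7N^{1/s}=e^{o(\ell)}$. This proves (18).

By the Hahn–Banach theorem, there is a real function $h$ of the window, with $|h|\le\eta_\ell$, such that $\mathbb E_0hf=\mathbb E_0(\bar\rho-1)f$ for all $f$ of degree at most $d$. Define
$$\rho'=\frac{\bar\rho+\eta_\ell-h}{1+\eta_\ell}.$$
Then $\rho'\ge0$, and $\mathbb E_0\rho'f=\mathbb E_0f$ for all such $f$, including $f=1$. Thus $\rho'$ is a probability density. Use it in the window, and use independent equidistributed letters elsewhere. The letters of the resulting process are $d$-wise uniform.

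Since $\rho'\ge\bar\rho/(1+\eta_\ell)$, the laws with densities $\rho'$ and $\bar\rho$ differ by at most $\eta_\ell$ in total variation. The return times have the same joint law under $\bar\rho$ as under $\rho$. The two-point limit found in Section 3 therefore also holds under $\rho'$. ∎
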